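\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\rd}{\mathrm{d}}

\begin{document}

\title{A short primal proof of the multiplier theorems for two-stage robust optimization with binary uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{LS24} study a Lagrangian dual for two-stage robust optimization with binary uncertainties. They give a closed-form optimal multiplier under total unimodularity and, by a separate and longer duality argument, an optimal multiplier computable in polynomial time for bounded problems with integer data. We derive both results from one inequality, which follows in a few lines from Cramer's rule and uses neither linear programming duality nor strong Lagrangian duality. It shows that it suffices to multiply the range of the objective by the largest subdeterminant of the constraint matrix. This factor is best possible.
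\end{abstract}

\section{Introduction}

In \citet{LS24}, the authors revisit the Lagrangian method of \citet{S22}, which moves the binary uncertain parameters of a two-stage robust problem into the objective by means of a single multiplier. They prove two main results about how large this multiplier must be. Their Theorem~1 states that, under total unimodularity, the difference between an upper and a lower bound on the objective is enough. Their Theorem~3 states that, without total unimodularity, a sufficient value is still computable in polynomial time. The proof of the first refers to \citet{S22} for its concluding steps. The proof of the second dualizes the continuous part of the second stage, distinguishes three cases, invokes the strong duality theorem of \citet{S22}, and bounds the vertices of two different dual polyhedra.

We replace these arguments with one observation about the primal problem. At a basic solution of the Lagrangian relaxation, the penalty is either zero or at least $1/\Delta$, where $\Delta$ bounds the subdeterminants of the constraint matrix. In the first case the solution is feasible for the second stage. In the second case it is too expensive to matter. After fixing notation in Section~\ref{sec:background}, we turn this into an inequality in Section~\ref{sec:sufficient} and read off the closed-form multiplier. Section~\ref{sec:complexity} obtains the complexity theorem from the same inequality. Our Theorems~1--3 are numbered as in \citet{LS24}. In Theorem~3 we make explicit a point about the input that is implicit there and cannot be omitted.

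Dividing an objective range by the least positive value of a penalty is a classical device. It underlies the concave penalties of \citet{R69}, \citet{KR82} and \citet{LPM99}, and it appears in \citet[Theorem~21]{GAD20} for penalties that are bounded away from zero at infeasible points. For $\Delta=1$, our argument is a self-contained form of the integrality argument of \citet{S22} and \citet{LS24}, and we claim no new idea in that case. Our contribution is that the same device also proves the complexity theorem, so that the dual analysis can be dropped. For single-stage mixed-integer programs, exactness of norm penalties is due to \citet{BJ81} and \citet{FAS17}. \citet{GAD20} bound the encoding length of the penalty parameter by a dual argument, and \citet{LSch24} compute such a parameter in polynomial time in the linear case. None of these results is used below.

\section{Background}\label{sec:background}

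Let $\cX\subseteq\R^{n_1}$, $\cY\subseteq\R^{n_2}$ and $\Xi\subseteq\{0,1\}^{n_p}$ be non-empty and mixed-integer linear programming (MILP) representable. As in \citet{LS24}, a second-stage decision has a continuous and a discrete part,
\[
y=(y_\rc,y_\rd)\in\cY=\R_+^{nc_2}\times\cY_\rd,\qquad \cY_\rd\subseteq\Z^{nd_2},
\]
and matrices and vectors are split accordingly. Let $c(\xi)$, $d(\xi)$ and $h(\xi)=h_0+H\xi$ be affine, and abbreviate the cost by $f(x,\xi,y)=c(\xi)^\top x+d(\xi)^\top y$. The two-stage problem is
\begin{equation}\label{eq:P}\tag{$\mathcal P$}
\inf_{x\in\cX}\sup_{\xi\in\Xi}\cQ(x,\xi),
\qquad
\cQ(x,\xi)=\inf\{f(x,\xi,y): y\in\cY,\ Tx+Wy\ge h(\xi)\},
\end{equation}
with $\inf\emptyset=+\infty$. For $\lambda\ge0$, its Lagrangian is
\begin{equation}\label{eq:L}
\cL(x,\xi,\lambda)=\inf\big\{f(x,\xi,y)+\lambda\phi(z,\xi): y\in\cY,\ z\in[0,1]^{n_p},\ Tx+Wy\ge h(z)\big\},
\end{equation}
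where $\phi(z,\xi)=\sum_j(z_j+\xi_j-2z_j\xi_j)$. The penalty $\phi$ is affine in $z$. Since $\xi$ is binary, it equals $\lVert z-\xi\rVert_1$ on $[0,1]^{n_p}$. Choosing $z=\xi$ shows that
\begin{equation}\label{eq:weak}
\cL(x,\xi,\lambda)\le\cQ(x,\xi)\quad\text{for all }\lambda\ge0.
\end{equation}

Our only tool is the following textbook fact; see \citet[Chapters~8 and~10]{Sch86}.

\begin{lemma}\label{lem:lp}
Consider a feasible linear program $\min\{a^\top v: v\in\R^k,\ Av\ge b\}$, where the entries of $A$ and $b$ are integers of absolute value at most $\alpha$, and $\alpha\ge1$.
\begin{enumerate}
\item[(a)] If it is bounded, then it has an optimal solution $v$ such that $\lVert v\rVert_\infty\le k!\,\alpha^k$ and $\det(B)\,v\in\Z^k$ for some nonsingular submatrix $B$ of $A$.
\item[(b)] If it is unbounded, then some $r\in\Z^k$ satisfies $Ar\ge0$ and $a^\top r<0$.
\end{enumerate}
\end{lemma}

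Part~(a) is Cramer's rule for a basic solution $v=(B^{-1}b',0)$ in an optimal minimal face, since a determinant of order at most $k$ has at most $k!$ terms. (The empty matrix has determinant~$1$.) Part~(b) holds because the cone $\{r:Ar\ge0\}$ is generated by integer vectors.

\section{Sufficient Conditions}\label{sec:sufficient}

Let $\Delta$ be the maximum of $1$ and the absolute values of all subdeterminants of $[W_\rc\ \ {-H}]$. The next proposition is the inequality announced in the introduction. It allows $\cQ(x,\xi)=+\infty$, so infeasible second-stage problems need no separate treatment.

\begin{proposition}\label{prop:key}
Fix $x\in\cX$ and $\xi\in\Xi$, and let $x$, $T$, $W$, $h_0$ and $H$ be integer. Let $\ell\le u$ be real numbers with $f(x,\xi,y)\ge\ell$ at every feasible point $(y,z)$ of~\eqref{eq:L}. Then
\begin{equation}\label{eq:key}
\min\{\cQ(x,\xi),\,u\}\;\le\;\cL(x,\xi,\lambda)\;\le\;\cQ(x,\xi)
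\qquad\text{for all }\lambda\ge\Delta\,(u-\ell).
\end{equation}
\end{proposition}

\begin{proof}
The upper bound is~\eqref{eq:weak}. For the lower bound, fix any $y_\rd\in\cY_\rd$ for which~\eqref{eq:L} remains feasible. What is left is a linear program in $(y_\rc,z)$ that is bounded below by $\ell$ and has an integer right-hand side. Its matrix is $[W_\rc\ \ {-H}]$ with signed unit rows appended, and expanding along those rows shows that its subdeterminants are at most $\Delta$ in absolute value. By Lemma~\ref{lem:lp}(a), it has an optimal solution whose entries are integer multiples of $1/q$ for some integer $1\le q\le\Delta$.

If $z=\xi$ in this solution, then $y$ is feasible for $\cQ(x,\xi)$, so the optimal value is at least $\cQ(x,\xi)$. Otherwise $\lVert z-\xi\rVert_1\ge1/q\ge1/\Delta$, so the optimal value is at least $\ell+\lambda/\Delta\ge u$. Taking the infimum over $y_\rd$ gives~\eqref{eq:key}.
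\end{proof}

The closed-form multiplier is the case $\Delta=1$.

\begin{theorem}\label{thm:tu}
Consider an instance of~\ref{eq:P} in which
\begin{enumerate}
\item $\cX\subseteq\Z^{n_1}$;
\item $T$, $W$, $h_0$ and $H$ are integer;
\item $[W_\rc\ \ {-H}]$ is totally unimodular.
\end{enumerate}
Let $x\in\cX$, and let $u(x)$ and $\ell(x)$ be real numbers with $\cQ(x,\xi)\le u(x)$ and $f(x,\xi,y)\ge\ell(x)$ for all $\xi\in\Xi$ and $y\in\cY$. Then
\[
u(x)-\ell(x)\in\mathop{\arg\max}_{\lambda\ge0}\ \max_{\xi\in\Xi}\cL(x,\xi,\lambda).
\]
\end{theorem}

\begin{proof}
We have $\Delta=1$ and $\ell(x)\le\cQ(x,\xi)\le u(x)$. Hence~\eqref{eq:key} gives $\cL(x,\xi,u(x)-\ell(x))=\cQ(x,\xi)$ for every $\xi\in\Xi$. By~\eqref{eq:weak}, no multiplier gives a larger value.
\end{proof}

Without the third condition, the same proof shows that $\Delta\,(u(x)-\ell(x))$ is an optimal multiplier. The factor $\Delta$ cannot be lowered in general, as a variant of the counterexample in \citet[Section~3]{LS24} shows.

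\begin{example}[Tightness]
Let $\cX=\{0\}$ and $\Xi=\cY=\{0,1\}$, with cost $-y$ and constraint $y+N\xi\le N$ for an integer $N\ge1$. Then $\Delta=N$, and we may take $u=0$ and $\ell=-1$. Since $y=1$ is feasible in~\eqref{eq:L} exactly when $z\le1-1/N$, we find $\max_{\xi\in\Xi}\cL(0,\xi,\lambda)=\min\{0,\lambda/N-1\}$. Thus $\lambda$ is optimal if and only if $\lambda\ge N=\Delta\,(u-\ell)$.
\end{example}

The argument also applies to indicator constraints, for which \citet{LS24} state the result without a proof. Write $g(x,y)=Tx+Wy-h_0$, and let $\cI_j^0$ and $\cI_j^1$ be sets of row indices for $j=1,\dots,n_p$. The scenario $\xi$ requires $g_i(x,y)=0$ for all $j$ and all $i\in\cI_j^{\xi_j}$. With the penalty $\phi_\cI(x,y,\xi)=\sum_j\sum_{i\in\cI_j^{\xi_j}}g_i(x,y)$, the value function and its Lagrangian are
\begin{align*}
\cQ_\cI(x,\xi)&=\inf\{f(x,\xi,y):y\in\cY,\ g(x,y)\ge0,\ \phi_\cI(x,y,\xi)=0\},\\
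\cL_\cI(x,\xi,\lambda)&=\inf\{f(x,\xi,y)+\lambda\phi_\cI(x,y,\xi):y\in\cY,\ g(x,y)\ge0\}.
\end{align*}

\begin{theorem}\label{thm:ind}
Let $\cX\subseteq\Z^{n_1}$, let $T$, $W$ and $h_0$ be integer, and let $W_\rc$ be totally unimodular. Then the assertion of Theorem~\ref{thm:tu} holds with $\cQ_\cI$ and $\cL_\cI$ in place of $\cQ$ and $\cL$.
\end{theorem}

\begin{proof}
Clearly $\cL_\cI\le\cQ_\cI$ for every $\lambda\ge0$. Take $\lambda=u(x)-\ell(x)$ and fix any $y_\rd$ that is feasible in $\cL_\cI$. By Lemma~\ref{lem:lp}(a), the remaining linear program has an integer optimal solution, at which $\phi_\cI=0$ or $\phi_\cI\ge1$. Its value is accordingly at least $\cQ_\cI(x,\xi)$ or at least $\ell(x)+\lambda=u(x)\ge\cQ_\cI(x,\xi)$. Hence $\cL_\cI(x,\xi,\lambda)=\cQ_\cI(x,\xi)$ for every $\xi\in\Xi$.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

We now drop total unimodularity and look for one multiplier that serves all first-stage decisions. By a formulation of $\cY$ we mean a system of linear inequalities with integer data, possibly with auxiliary variables, whose mixed-integer solutions project onto $\cY$.

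\begin{theorem}\label{thm:poly}
Consider an instance of~\ref{eq:P} in which
\begin{enumerate}
\item $\cX\subseteq\Z^{n_1}\cap[x^\ell,x^u]$;
\item $\{y\in\cY:Tx+Wy\ge h(\xi)\}\subseteq[y^\ell,y^u]$ for all $x\in\cX$ and $\xi\in\Xi$;
\item $c(\xi)=C\xi$, $d(\xi)=D\xi$ and $h(\xi)=H\xi$;
\item $C$, $D$, $T$, $W$ and $H$ are integer;
\item $\sup_{\xi\in\Xi}\cQ(x,\xi)<+\infty$ for some $x\in\cX$.
\end{enumerate}
Then a finite $\bar\lambda\ge0$ with
\[
\inf_{x\in\cX}\sup_{\xi\in\Xi}\cQ(x,\xi)=\inf_{x\in\cX}\sup_{\xi\in\Xi}\cL(x,\xi,\bar\lambda)
\]
can be computed in polynomial time from the five matrices, the four bound vectors and a formulation of $\cY$. If $\cY_\rd\subseteq[y_\rd^\ell,y_\rd^u]$, then the matrices and bound vectors suffice.
\end{theorem}

\citet{LS24} do not list $\cY$ among the input data. Their proof applies the bounds $y_\rd^\ell$ and $y_\rd^u$ to every $y_\rd\in\cY_\rd$, which is the setting of our last sentence. Example~\ref{ex:input} below shows that, outside this setting, the multiplier has to depend on $\cY$.

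The idea of the proof is that the truncation at $u$ in~\eqref{eq:key} is harmless once $u$ is at least the optimal value of~\ref{eq:P}. We therefore only need bounds on $\Delta$ and on the cost, and one determinant estimate supplies both.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Write the constraints of~\eqref{eq:L}, with ``$y\in\cY$'' replaced by the linear inequalities of its formulation, as an integer system $Av\ge b(x)$. Here $v\in\R^k$ collects $y$, $z$ and any auxiliary variables, and $A$ does not depend on $x$. Using condition~1, compute an integer $\alpha\ge1$ that bounds the absolute values of all entries of $A$, $x$ and $b(x)$ for $x\in\cX$. Let $S$ be the sum of the absolute values of the entries of $C$ and $D$, and set
\[
K=k!\,\alpha^k,\qquad\bar\lambda=2SK^2.
\]
These numbers are computable in polynomial time. Since $[W_\rc\ \ {-H}]$ is a submatrix of $A$, we have $\Delta\le K$.

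Every solution of the system satisfies $\lVert y\rVert_\infty\le K$. By Lemma~\ref{lem:lp}(a), applied to the objectives $\pm y_i$, this is true unless one of these objectives is unbounded. In that case, Lemma~\ref{lem:lp}(b) gives an integer vector $r$ with $Ar\ge0$ and $r_y\ne0$. The bounds on $z$ force $r_z=0$, so $Wr_y\ge0$. Moreover $\cY+r_y\subseteq\cY$, because adding $r$ preserves the inequalities and the integrality requirements of the formulation. Every non-empty second-stage feasible set is then unbounded, contrary to conditions~2 and~5.

It follows that $|f(x,\xi,y)|\le SK$ at every feasible point of~\eqref{eq:L}. In particular, taking $z=\xi$ and using condition~5, the optimal value $V$ of~\ref{eq:P} is at most $SK$. Now apply Proposition~\ref{prop:key} with $u=SK$ and $\ell=-SK$, and take the supremum over $\xi$ and the infimum over $x$ in~\eqref{eq:key}. This gives
\[
V=\min\{V,SK\}\le\inf_{x\in\cX}\sup_{\xi\in\Xi}\cL(x,\xi,\bar\lambda)\le V.
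\]

If $\cY_\rd\subseteq[y_\rd^\ell,y_\rd^u]$, use the inequalities $y_\rc\ge0$ and $\lfloor y_\rd^\ell\rfloor\le y_\rd\le\lceil y_\rd^u\rceil$ in place of the formulation. They are valid for $\cY$ and force $r_y\in\R_+^{nc_2}\times\{0\}$. Thus $\cY+r_y\subseteq\cY$ still holds, and the proof is unchanged.
\end{proof}

\begin{remark}
\citet{LS24} inherit Assumption~(A1) of \citet{S22}, that $d(\xi)^\top y$ is bounded below on $\cY$ for every $\xi\in\Xi$. We did not need it. If it holds and $\cY_\rd\subseteq[y_\rd^\ell,y_\rd^u]$, then the bound on $\lVert y\rVert_\infty$ can be skipped as well. Let $M$ be the largest absolute value of an entry of the four bound vectors. Conditions~1, 2 and~5 give $V\le SM$. Assumption~(A1) forces $d_\rc(\xi)\ge0$, so $f\ge-SM$ on $\cX\times\Xi\times\cY$. By~\eqref{eq:key}, every $\bar\lambda\ge2SM\Delta$ then has the required property.
\end{remark}

\begin{example}[Dependence on $\cY$]\label{ex:input}
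For an integer $N\ge1$, let $\cX=\{0\}$, $\Xi=\{1\}$ and
\[
\cY=\{y\in\Z_+^2:y_1+Ny_2=N\}=\{(0,1),(N,0)\},
\]
with cost $-\xi y_1$ and constraint $y_2\ge\xi$. Conditions~1--5 hold with $x^\ell=x^u=0$ and $y^\ell=y^u=(0,1)$, and none of the five matrices involves $N$. However, $\cQ(0,1)=0$ and $\cL(0,1,\lambda)=\min\{0,\lambda-N\}$, so $\bar\lambda\ge N$ is necessary. Hence either $\cY$ must count as input or $\cY_\rd$ must be restricted, for instance to the given box. Theorem~\ref{thm:poly} covers both readings.
\end{example}

\begin{thebibliography}{99}

\bibitem[Blair and Jeroslow(1981)]{BJ81}
C.~E. Blair and R.~G. Jeroslow.
An exact penalty method for mixed-integer programs.
\emph{Mathematics of Operations Research}, 6(1):14--18, 1981.

\bibitem[Feizollahi et~al.(2017)]{FAS17}
M.~J. Feizollahi, S.~Ahmed, and A.~Sun.
Exact augmented Lagrangian duality for mixed integer linear programming.
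\emph{Mathematical Programming}, 161:365--387, 2017.

\bibitem[Gu et~al.(2020)]{GAD20}
X.~Gu, S.~Ahmed, and S.~S. Dey.
Exact augmented Lagrangian duality for mixed integer quadratic programming.
\emph{SIAM Journal on Optimization}, 30(1):781--797, 2020. Numbering follows arXiv:1907.00920.

\bibitem[Kalantari and Rosen(1982)]{KR82}
B.~Kalantari and J.~B. Rosen.
Penalty for zero--one integer equivalent problem.
\emph{Mathematical Programming}, 24:229--232, 1982.

\bibitem[Le~Thi et~al.(1999)]{LPM99}
H.~A. Le~Thi, T.~Pham~Dinh, and L.~D. Muu.
Exact penalty in d.c.\ programming.
\emph{Vietnam Journal of Mathematics}, 27:169--178, 1999.

\bibitem[Lefebvre and Schmidt(2024)]{LSch24}
H.~Lefebvre and M.~Schmidt.
Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization.
Preprint, Optimization Online, 2024.

\bibitem[Lefebvre and Subramanyam(2024)]{LS24}
H.~Lefebvre and A.~Subramanyam.
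Correction to: A Lagrangian dual method for two-stage robust optimization with binary uncertainties.
arXiv:2411.04307, 2024.

\bibitem[Raghavachari(1969)]{R69}
M.~Raghavachari.
On connections between zero-one integer programming and concave programming under linear constraints.
\emph{Operations Research}, 17(4):680--684, 1969.

\bibitem[Schrijver(1986)]{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem[Subramanyam(2022)]{S22}
A.~Subramanyam.
A Lagrangian dual method for two-stage robust optimization with binary uncertainties.
\emph{Optimization and Engineering}, 23:1831--1871, 2022. Numbering follows arXiv:2112.13138.

\end{thebibliography}

\end{document}
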